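# The Minimal Discretely-Discontinuous Galerkin Coarse Grid for Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discretely-discontinuous Galerkin (DDG) coarse grid is built by restricting a few global generating vectors to subdomains. We determine how many vectors are needed when the coefficient is only bounded and measurable. The setting is a symmetric, uniformly elliptic Dirichlet problem of order $2q$, discretized by conforming finite elements on a quasi-uniform mesh. The answer is the dimension of the polynomials of degree $q$, exactly as for smooth coefficients. It is enough to take the zero-energy polynomials and a few solutions with random loads: $d$ solutions for diffusion in $d$ dimensions, and $d(d+1)/2$ for elasticity. If the coarsening factor is bounded, or the basis is blended by a partition of unity, the expected worst-case error over $L^2$ loads decays algebraically. The rate depends on the coefficient only through its contrast. With one vector fewer, the DDG coarse grid fails to converge for every coefficient, provided the subdomain interiors fill a fixed fraction of the domain. For smooth loads we also prove an explicit order of approximation that is independent of the contrast. It holds outside a set of cells whose expected fraction is algebraically small.

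## 1 Introduction

Finite element discretizations of elliptic problems give large symmetric positive definite systems with a stiffness matrix $\mathbf A$. A coarse grid replaces the mesh size $h$ by a larger size $H$, either to accelerate domain decomposition or to solve cheaply for many loads.

Edwards and Bridson [1] build a coarse grid from a partition and a tall matrix $\mathbf F$ of *generating vectors*. Every column of $\mathbf F$, restricted to every subdomain, is a coarse basis function. They take the polynomials of degree $p$. For an equation of order $2q$, a piecewise smooth solution and bounded $H/h$, they obtain an energy error $O(H^{p+1-q})$. Convergence therefore begins at $p=q$. For a rough coefficient the bound says nothing, since the solution lacks the required smoothness. They treat jumps by fitting $\mathbf F$ or the partition to the materials, and they ask for a construction that works directly from $\mathbf A$.

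Behind this lies a question about the equation itself: how many global functions does it take to describe all solutions locally? In a periodic medium one needs the zero-energy modes and one function for each cell problem. Call the number of cell problems $D$. It is $d$ for diffusion and $d(d+1)/2$ for elasticity. Owhadi and Zhang [5] proposed that $d$ global solutions also suffice for diffusion in arbitrary media. In dimension three and higher their proof needs a Cordes condition on those solutions, which can fail even for smooth coefficients.

We show that the periodic count is correct for all media. The results concern symmetric, uniformly elliptic Dirichlet problems and standard conforming elements on quasi-uniform meshes. They cover every dimension and order, and systems as well as scalar equations.

First, $D$ solutions with random loads, together with the zero-energy polynomials, give an algebraically convergent coarse grid in expectation (Theorem 1). This needs bounded $H/h$ or a blended basis, but no condition on the medium. The total number of vectors is that of the polynomials of degree $q$, whatever the contrast. The $D$ vectors can also be computed from $\mathbf A$ alone (Corollary 4).

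Second, the number is minimal. With fewer vectors, however chosen, the DDG coarse grid does not converge for any coefficient, as long as subdomain interiors fill a fixed fraction of the domain (Theorem 3).

Third, although the rate in Theorem 1 must depend on the contrast, few cells are responsible. For smooth loads, outside an algebraically small expected fraction of the cells, the order of approximation is bounded below by a count of polynomials alone (Theorem 2). With as many vectors as there are polynomials of degree $p$, every order below $\frac{d}{d+1}p-q$ is reached.

The main step is deterministic. Any $D+1$ solutions are nearly linearly dependent on small cubes, modulo zero-energy modes, at a rate that is uniform over all media of given contrast (Proposition 9).

## 2 Related Work

Restricting zero-energy modes to aggregates is the basis of aggregation multigrid [2]. Adaptive variants compute further vectors from the matrix [3]. These methods aim at a good preconditioner, and do not require the coarse solution itself to converge.

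The closest work uses global solutions for upscaling. Babuška, Caloz and Osborn [4] treated layered media. Owhadi and Zhang [5] use the harmonic coordinates $X$ of a general coefficient $\mathsf a$. They prove convergence rates in two dimensions under a stability condition on $\nabla X^T\mathsf a\nabla X$, and in higher dimensions under a Cordes condition on the same matrix. Their constants depend on this matrix, which can degenerate in three dimensions [8, 9]. Harmonic displacements for elasticity are discussed in [6], and global fields are used for porous media flow in [7]. Our coarse space differs from that of [5]. It uses the same number of global solves, and its constants depend on the medium only through the contrast.

A second family of methods solves local problems [10, 11, 12, 13]; see also [14]. For second-order equations these reach the optimal error $O(H)$, which is better than our rate. In [10–13] the supports or the number of functions per cell grow like a power of $\log(1/H)$, with constants depending on the contrast. Ye [15] proves an order-one worst-case error for constructions that keep both bounded and see the coefficient only on a bounded number of neighboring cells. Our vectors carry global information, and we ask for their exact number.

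We borrow several tools. Gaussian sampling of a range is standard [16], and has been applied to local multiscale spaces [17]. Gram matrices of energies across scales appear in the theory of martingale dimension on fractals [18, 19]. Their determinants are used to count harmonic functions of polynomial growth [20, 21]. Lemma 8 is a case of Dorronsoro's theorem [22]. Section 5.3 uses the subadditive cell energies of stochastic homogenization [23, 24], oscillating test functions [26], and the compactness method of Avellaneda and Lin [25]. Here they are applied to a coefficient with no periodic or statistical structure.

## 3 Preliminaries

Table 1 collects the main symbols.

| Symbol | Meaning |
|---|---|
| $d$, $2q$ | spatial dimension, order of the equation |
| $\mathcal E$, $D$ | strain operator, number of its components |
| $\mathsf a$, $\Lambda$ | coefficient, bound on its contrast |
| $P_p$, $K$ | polynomials of degree at most $p$, zero-energy polynomials |
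| $h$, $H$ | fine and coarse length scales |
| $Sf$ | fine grid solution with load $f$ |
| $\mathbf F$, $k$ | generating vectors, number of them that are computed |
| $Q(x,r)$ | closed cube with center $x$ and half-width $r$ |

*Table 1: Notation. For a cube $Q$, the concentric cube $\lambda$ times as wide is $\lambda Q$.*

**The equation.** Let $\Omega$ be a Lipschitz polyhedron with closure in $(0,1)^d$. Functions and polynomials take values in $\mathbb R^\nu$. Elements of $H_0^q(\Omega)$ are extended by zero.

Let $\mathcal E$ be a homogeneous differential operator of order $q$ with constant coefficients, which maps $P_q$ onto $\mathbb R^D$. Assume Korn's inequality $|v|_{H^q}\le c\|\mathcal Ev\|_{L^2}$ for compactly supported $v$. The bilinear form is

$$a(u,v)=\int_\Omega \mathsf a(x)\,\mathcal Eu\cdot\mathcal Ev,\qquad I\preceq\mathsf a(x)\preceq\Lambda I,$$

where $\mathsf a$ is any measurable field of symmetric $D\times D$ matrices. Put $K=\{\pi\in P_q:\mathcal E\pi=0\}$. Then $P_{q-1}\subset K$ and

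$$\dim K+D=\dim P_q .$$

For diffusion, $\mathcal E$ is the gradient and $K$ holds the constants. For elasticity, $\mathcal E$ is the symmetric gradient and $K$ holds the rigid motions. For plates, $\mathcal E$ is the Hessian and $K=P_1$.

**The discretization.** Let $V_h\subset H^q_0(\Omega)$ be a finite element space on a shape-regular, quasi-uniform mesh. Each basis function has a node in its support, and $h$ is the largest diameter of a support. We identify functions with their coefficient vectors, and write $\|v\|_{\mathbf A}^2=a(v,v)$. We assume three standard properties, which hold for Lagrange elements when $q=1$ and for Argyris elements when $q=2$.

**(F1)** Each element $T$ carries a bounded number of basis functions. They are scaled so that $\|v\|^2_{L^2(T)}$ is uniformly equivalent to the sum of their squared coefficients. Also $|v|_{H^q(T)}\le ch^{-q}\|v\|_{L^2(T)}$.

**(F2)** There is a linear map $\pi\mapsto\pi_h$ from $P_q$ to $V_h$, with $\pi_h=\pi$ at all points of $\Omega$ farther than $h$ from $\partial\Omega$.

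**(F3)** Let $v\in V_h$, and let $\chi$ be a smooth scalar function with $|\nabla^j\chi|\le c_jg^{-j}$ for some $g\ge h$. The interpolant $I_h(\chi v)\in V_h$ is bilinear in $\chi$ and $v$, and equals $\chi v$ on elements where $\chi$ is constant. It has the superapproximation property (cf. [27])

$$|\chi v-I_h(\chi v)|_{H^q(T)}\le c\,\frac hg\sum_{j\le q}g^{j-q}|v|_{H^j(T)} .$$

For $f\in L^2$, the fine solution $Sf\in V_h$ satisfies $a(Sf,v)=\int f\cdot v$ for all $v\in V_h$.

Constants $c$ and exponents $\alpha$ may depend on $\Omega$, $\mathcal E$, $\Lambda$, the finite element constants, and the parameters $k,t,m,\gamma$ introduced below. They do not depend on $h$, on $H$, or otherwise on $\mathsf a$.

**Local energy.** For a cube $Q$, define the quadratic form

$$e_Q(v)=\min_{\pi\in K}|v-\pi|^2_{H^q(Q)} .$$

If $Q_i\subset Q$ have disjoint interiors, then $\sum_ie_{Q_i}\le e_Q$.

Near the boundary we use two facts. Since $\Omega$ is Lipschitz, a fixed fraction of any cube centered outside $\Omega$ lies outside $\Omega$. If $v$ vanishes on a fixed fraction of a cube $Q$, the Remez inequality for polynomials gives

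$$\|\pi\|_{L^2(Q)}\le c\|v-\pi\|_{L^2(Q)}\qquad\text{for all }\pi\in P_q. \tag{1}$$

## 4 The Coarse Grid

Let $\{\varphi_i\}$ be the real trigonometric orthonormal basis on the unit torus, with frequencies $\omega_i$. Let $\|\cdot\|_t$ be the periodic Sobolev norm with weights $(1+|\omega_i|^2)^{t/2}$. For $t>d/2$, a *random load* is

$$f=\sum_i \xi_i\,(1+|\omega_i|^2)^{-t/2}\varphi_i,$$

with independent standard Gaussians $\xi_i$. Note that $\mathbb E\|f\|_{t'}^2<\infty$ for $t'<t-d/2$.

Draw $k\ge D$ independent random loads $f_1,\dots,f_k$. The columns of $\mathbf F$ are $Sf_1,\dots,Sf_k$, together with $\pi_h$ for $\pi$ in a basis of $K$. They do not depend on $H$ or on the partition.

Let $H\in[h,1]$ be a power of two. Partition the unknowns into subdomains whose nodes have diameter at most $H$ in the maximum norm. The subdomains may have any shape. The *DDG space* is spanned by the restrictions of the columns of $\mathbf F$ to the subdomains, as in [1].

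We also consider a partition of unity version [28]. Let $\mathcal Z_H$ be the set of $z\in H\mathbb Z^d$ for which $Q(z,H)$ meets $\Omega$. We call its elements *cells*. Let $\psi_z$ be a smooth partition of unity on $\Omega$, with $\psi_z$ supported in $Q(z,H)$ and $|\nabla^j\psi_z|\le c_jH^{-j}$. The *blended space* is spanned by the functions $I_h(\psi_zF_j)$, where $F_j$ runs over the columns of $\mathbf F$.

In either space, the coarse solution $u_0$ is the Galerkin projection of $u=Sf$. We set

$$\Theta=(H/h)^q\ \text{ for the DDG space},\qquad \Theta=1\ \text{ for the blended space}.$$

The quality of $\mathbf F$ is measured on the cubes $Q_z=Q(z,3H)$ by

$$[v]_z^2=|v|^2_{H^q(Q_z)}+H^{-2q}\|v\|^2_{L^2(Q_z)},$$

$$\delta_z=\sup_{\|f\|_t\le1}\ \min_{\mathbf b}\ [Sf-\mathbf F\mathbf b]_z,\qquad \delta(H)^2=\sum_{z\in\mathcal Z_H}\delta_z^2 .$$

A cell has volume about $H^d$, so approximation of order $\gamma$ on it means $\delta_z\le H^{\gamma+d/2}$.

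## 5 Coarse Grid Analysis

We state the bounds first. All of them assume the setting of Section 3.

**Theorem 1.** *Let $k=D$ and $t>d/2$, so that $\mathbf F$ has $\dim P_q$ columns. There is $\alpha>0$ such that, for every coefficient and mesh,*

$$\mathbb E\,\delta(H)^2\le cH^{2\alpha}. \tag{2}$$

*For every partition and every load,*

$$\|u-u_0\|_{\mathbf A}\le c\,\Theta\,\delta(H)\,\|f\|_t,\qquad \|u-u_0\|_{\mathbf A}\le c\,\big(\Theta\,\delta(H)\big)^{q/(t+q)}\|f\|_{L^2}. \tag{3}$$

One draw of $\mathbf F$ serves all scales. Indeed, apply Markov's inequality to $\sum_HH^{-\alpha}\delta(H)^2$. With probability at least $1-\theta$, it gives $\delta(H)\le c\,\theta^{-1/2}H^{\alpha/2}$ for all $H$ at once.

For the second bound, extend a basis of $K$ to a basis of all polynomials, using homogeneous polynomials of degrees $p_1\le p_2\le\cdots$. Thus $p_1=\dots=p_D=q$ and $p_{D+1}=q+1$. Define

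$$\mu_k=\frac{p_1+\dots+p_{k+1}}{k+1}-q .$$

This number does not involve $\mathsf a$ or $\Lambda$.

**Theorem 2.** *Let $k\ge D$, $t\ge p_{k+1}-q+2d$ and $0<\gamma<\mu_k$. Call a cell exceptional if $\delta_z>H^{\gamma+d/2}$. There is $\alpha>0$ such that the expected fraction of exceptional cells is at most $cH^\alpha$.*

*For any partition, enlarge the DDG space by keeping all fine unknowns whose nodes lie in $Q_z$ for some exceptional $z$. These are an expected fraction at most $cH^\alpha$ of the fine unknowns, and*

$$\|u-u_0\|_{\mathbf A}\le c\,(H/h)^qH^\gamma\|f\|_t\qquad\text{for all } f.$$

For the minimal choice, $\mu_D=1/(D+1)$. If $\mathbf F$ has $\dim P_p$ columns, then $\mu_k\ge\frac{d}{d+1}p-q$, because the monomials of $P_p$ have mean degree $\frac d{d+1}p$. For diffusion in three dimensions, $4$, $10$ and $20$ columns give $\mu_k=1/4$, $4/5$ and $29/20$.

Following [1], let $\Omega_{sub}$ be the union of the elements whose unknowns all belong to a single subdomain.

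**Theorem 3.** *Fix any coefficient and any $\sigma>0$. There are finitely many smooth loads and numbers $c_0,h_0>0$ with the following property. Suppose $h\le h_0$ and $|\Omega_{sub}|\ge\sigma|\Omega|$, and let $\mathbf F$ be any matrix with fewer than $\dim P_q$ columns. Then the DDG error for one of these loads is at least $c_0$.*

For example, the partition into cubes of side $H$, with $4h\le H\le 8h$, satisfies this hypothesis for small $h$ and has bounded $\Theta$. On it, $\dim P_q$ vectors are both necessary and sufficient.

**Corollary 4.** *Let $m>1+d/(4q)$ be an integer. In Theorem 1, the columns $Sf_j$ may be replaced by $\mathbf A^{-m}\boldsymbol\xi_j$, with independent standard Gaussian vectors $\boldsymbol\xi_j$. Then $\|f\|_t$ is replaced throughout by the Euclidean norm $|\mathbf A^mSf|$, and the exponent $q/(t+q)$ by $1/(2m-1)$.*

For $d\le3$ one can take $m=2$.

### 5.1 Local Estimates

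The first lemma passes from local to global errors.

**Lemma 5.** *The bounds (3) hold for any $\mathbf F$. In the enlarged DDG space of Theorem 2, the first bound holds with the exceptional cells omitted from $\delta(H)$.*

*Proof.* Choose $\mathbf b_z$ with $[u-\mathbf F\mathbf b_z]_z\le\delta_z\|f\|_t$. The Galerkin solution is optimal in energy, so it suffices to exhibit a good coarse function $v$.

For the DDG space, assign each subdomain to a cell $z$ nearest to one of its nodes. The basis functions of that subdomain are supported in $Q_z$. Let $v$ have the entries of $\mathbf F\mathbf b_z$ on it. By (F1),

$$\|u-v\|_{\mathbf A}^2\le ch^{-2q}\sum_z\|u-\mathbf F\mathbf b_z\|^2_{L^2(Q_z)}\le c\,(H/h)^{2q}\sum_z\delta_z^2\,\|f\|_t^2 .$$

In the enlarged space, use the entries of $u$ on subdomains assigned to exceptional cells.

For the blended space, let $v=\sum_zI_h(\psi_z\mathbf F\mathbf b_z)$. Then $u-v=\sum_zI_h(\psi_z(u-\mathbf F\mathbf b_z))$, and the supports have bounded overlap. By (F3) and interpolation of intermediate derivatives on $Q_z$, each term has energy norm at most $c[u-\mathbf F\mathbf b_z]_z$.

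For $f\in L^2$, extend by zero to the torus and split at a frequency $R\ge1$. The low part contributes an error at most $c\Theta\delta(H)R^t\|f\|_{L^2}$. The solution for the high part has energy norm at most $cR^{-q}\|f\|_{L^2}$, which also bounds its error. Optimizing $R$ gives the second bound when $\Theta\delta(H)\le1$. Otherwise that bound is trivial. ∎

The next lemma is the usual Caccioppoli inequality, in the form we need.

**Lemma 6.** *Let $u=Sf$ and $Q=Q(x,r)$ with $r\ge h$. Then*

$$e_Q(u)\le c\,r^{-2q}\min_{\pi\in K}\|u-\pi\|^2_{L^2(8Q)}+c\,r^{2q}\|f\|^2_{L^2(8Q\cap\Omega)} .$$

*Proof.* Suppose $v\in V_h$ satisfies $a(v,w)=\int f\cdot w$ for all $w\in V_h$ supported in $2Q$. Put

$$E(s)=|v|^2_{H^q(Q(x,s))},\qquad X=\|v\|^2_{L^2(3Q)},\qquad Y=r^{2q}\|f\|^2_{L^2(2Q\cap\Omega)}.$$

We claim that for $r\le s<s+g\le2r$,

$$E(s)\le c\big(E(s+g)-E(s)+g^{-2q}X+Y\big). \tag{4}$$

If $g\le10h$, this is the inverse inequality in (F1).

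Otherwise take a cutoff $\chi$ equal to one on $Q(x,s+2g/5)$ and to zero outside $Q(x,s+3g/5)$. Let $w=I_h(\chi v)$ and $\Gamma=Q(x,s+g)\setminus Q(x,s)$. Then $w=v$ on $Q(x,s)$ and $w=0$ outside $Q(x,s+g)$. Cover $\Gamma$ with bounded overlap by cubes of side $g$ contained in it. Using (F3) and interpolating derivatives on these cubes gives

$$|w|^2_{H^q(\Gamma)}\le c\big(|v|^2_{H^q(\Gamma)}+g^{-2q}X\big).$$

By the inequalities of Korn and Friedrichs,

$$|w|_{H^q}^2\le c\Big(\int f\cdot w-a(v-w,w)\Big)\le cY^{1/2}|w|_{H^q}+c\,|v-w|_{H^q(\Gamma)}|w|_{H^q(\Gamma)} .$$

These two bounds prove (4).

Adding $cE(s)$ to both sides of (4) gives $E(s)\le\vartheta E(s+g)+g^{-2q}X+Y$, with $\vartheta=c/(c+1)$. Iterate from $s=r$ with gaps $g_i=(1-\tau)\tau^ir$, where $\tau^{2q}=(1+\vartheta)/2$. The resulting series converge, so $E(r)\le c(r^{-2q}X+Y)$.

If $4Q\subset\Omega$, apply this to $v=u-\pi_h$ for $\pi\in K$, noting that $\pi_h=\pi$ on $3Q$. Otherwise $u$ vanishes on a fixed fraction of $8Q$. Then take $v=u$ and use (1). ∎

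Randomness enters only through the following lemma. It turns a near-dependence among $k+1$ solutions into an approximation of all solutions by $k$ of them.

**Lemma 7.** *Draw one more independent load $f_{k+1}$. Let $G_z$ be the Gram matrix of $Sf_1,\dots,Sf_{k+1}$ for the form $e_{Q(z,5H)}$, and let $\lambda_z$ be its least eigenvalue. Then, for all $T,\theta>0$,*

$$\mathbb E\,\delta_z^2\le c\,\mathbb E\,(\lambda_z\operatorname{tr}G_z)^{1/2},\qquad \mathbb P\big(\delta_z^2>cT/\theta^2\big)\le c\,\mathbb P(\lambda_z>T)+c\,\theta .$$

*Proof.* Write $Q^*=Q(z,5H)$. We first note that

$$\min_{\pi\in K}[v-\pi_h]_z^2\le c\,e_{Q^*}(v)\qquad\text{for } v\in V_h. \tag{5}$$

By Poincaré's inequality, some $\pi\in K$ satisfies

$$|v-\pi|^2_{H^q(Q^*)}+H^{-2q}\|v-\pi\|^2_{L^2(Q^*)}\le c\,e_{Q^*}(v).$$

If $Q(z,4H)\subset\Omega$, then $\pi_h=\pi$ on $Q_z$ and (5) follows. Otherwise (1) shows that $\pi$ obeys the same bound as $v-\pi$, and the zero polynomial gives (5).

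Now define

$$W=\min_{\mathbf b\in\mathbb R^k}e_{Q^*}\Big(Sf_{k+1}-\sum_{j\le k}b_jSf_j\Big).$$

Given $f_1,\dots,f_k$, this is a nonnegative quadratic form in the Gaussians $\xi_i$ that define $f_{k+1}$. Its conditional mean $\overline W$ is its trace, which bounds its supremum on the unit ball. By (5), $\delta_z^2\le c\overline W$. Its conditional second moment is at most $3\overline W^2$. By the Paley–Zygmund inequality, $W\ge\overline W/2$ with conditional probability at least $1/12$. It therefore suffices to prove both claims for $W$ in place of $\delta_z^2$.

If $\mathbf w$ is a unit eigenvector for $\lambda_z$, then

$$W\le\min\big(\lambda_z/w_{k+1}^2,\ \operatorname{tr}G_z\big).$$

Mixing the $k+1$ loads by an independent, uniformly random orthogonal matrix preserves their joint law and the spectrum of $G_z$. So we may take $\mathbf w$ uniform on the sphere and independent of that spectrum. Then $\mathbb P(|w_{k+1}|\le\theta)\le c\theta$, which gives the second claim. The first follows from

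$$\int_0^{\operatorname{tr}G_z}c\,(\lambda_z/y)^{1/2}\,dy=2c\,(\lambda_z\operatorname{tr}G_z)^{1/2}.\qquad ∎$$

### 5.2 Error Bound Using $D$ Solves

A function of finite energy is close in $L^2$ to a polynomial of degree $q$ at most scales. The next lemma makes this precise.

**Lemma 8** (Dorronsoro). *Let $Q=Q(x,r)$ and $r_l=2^{-l}r$. For $v\in H^q(Q)$,*

$$\sum_{l\ge4}r_l^{-d-2q}\int_{\frac12Q}\min_{\pi\in P_q}\|v-\pi\|^2_{L^2(Q(y,8r_l))}\,dy\le c\,e_Q(v).$$

*Proof.* All cubes on the left lie in $Q$, and subtracting an element of $P_q$ from $v$ does not change the left side. After such a subtraction and an extension, we may assume $|v|^2_{H^q(\mathbb R^d)}\le c\,e_Q(v)$.

For each $l$, split $v$ at frequency $1/r_l$. Approximate the low part by the Bramble–Hilbert lemma and the high part by zero. After integrating in $y$, the $l$-th term is at most

$$c\int\min\big\{(r_l|\omega|)^2,\ (r_l|\omega|)^{-2q}\big\}\,|\omega|^{2q}|\hat v(\omega)|^2\,d\omega .$$

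The sum of the minima over $l$ is bounded uniformly in $\omega$. ∎

By itself this gives only logarithmic decay. We obtain a power of $H$ by working with a determinant, which allows us to renormalize the solutions in every cube.

**Proposition 9.** *There is $\beta>0$ with the following property. Let $f_1,\dots,f_{D+1}\in L^2(\Omega)$ be arbitrary, and put $u_j=Sf_j$. Then*

$$\sum_{z\in\mathcal Z_H}\ \min_{|\mathbf b|=1}e_{Q(z,5H)}\Big(\sum_jb_ju_j\Big)\le cH^\beta\sum_j\|f_j\|_{L^2}^2 .$$

*Proof.* Extend the loads by zero. Define positive semidefinite matrices $G(x,r)$ of size $D+1$ by

$$\mathbf b^TG(x,r)\,\mathbf b=e_{Q(x,r)}\Big(\sum_jb_ju_j\Big)+r^{2q}\Big\|\sum_jb_jf_j\Big\|^2_{L^2(Q(x,r))},$$

and set

$$\Delta(x,r)=\big(\det G(x,r)\big)^{1/(D+1)},\qquad \Phi(r)=r^{-d}\int_{\mathbb R^d}\Delta(x,r)\,dx .$$

*Monotonicity.* The matrix of a cube dominates the sum of the matrices of its $2^d$ children. By Minkowski's determinant inequality, the same holds for $\Delta$. Integrating over $x$ gives $\Phi(r/2)\le\Phi(r)$.

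*Decay in one cube.* Let $Q=Q(x,r)$ and $r_l=2^{-l}r$. Let $L\ge1$ satisfy $r_{L+3}\ge h$. We claim that

$$\sum_{l=4}^{L+3}r_l^{-d}\int_{\frac12Q}\Delta(y,r_l)\,dy\le c\,L^{D/(D+1)}\,\Delta(x,r), \tag{6}$$

with $c$ independent of $L$.

Since $G(y,r_l)\preceq G(x,r)$, both sides vanish if $G(x,r)$ is singular. Otherwise, note that an invertible linear recombination of the loads multiplies both sides by the same factor. We may thus assume $G(x,r)=I$.

Fix $y$ and $l$. Let $\pi_j\in P_q$ be the best $L^2$ approximation to $u_j$ on $Q(y,8r_l)$. There are $D+1$ of these, and $P_q/K$ has dimension $D$. Hence $\sum_jb_j\pi_j\in K$ for some unit vector $\mathbf b$. Applying Lemma 6 to $\sum_jb_ju_j$ gives

$$\lambda_{\min}G(y,r_l)\le c\sum_j\Big(r_l^{-2q}\|u_j-\pi_j\|^2_{L^2(Q(y,8r_l))}+r_l^{2q}\|f_j\|^2_{L^2(Q(y,8r_l))}\Big).$$

Write $\langle\cdot\rangle$ for the operation $\sum_{l=4}^{L+3}r_l^{-d}\int_{\frac12Q}\cdot\,dy$. Then

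$$\begin{aligned}
\langle\lambda_{\min}G\rangle&\le c\sum_j\big(e_Q(u_j)+r^{2q}\|f_j\|^2_{L^2(Q)}\big)\le c &&\text{Lemma 8 and a geometric series,}\\
\langle\operatorname{tr}G\rangle&\le cL\operatorname{tr}G(x,r)\le cL &&\text{Fubini's theorem,}\\
\langle\Delta\rangle&\le\langle\lambda_{\min}G\rangle^{\frac1{D+1}}\langle\operatorname{tr}G\rangle^{\frac D{D+1}} &&\det\le\lambda_{\min}\operatorname{tr}^D\text{ and Hölder.}
\end{aligned}$$

This proves (6).

*Iteration.* Integrate (6) over $x$ and divide by $r^d=|\frac12Q|$. The left side becomes $\sum_l\Phi(r_l)$, which is at least $L\,\Phi(r_{L+3})$ by monotonicity. Hence

$$\Phi(2^{-L-3}r)\le cL^{-1/(D+1)}\,\Phi(r).$$

Fix $L$ so that the factor is at most $1/2$, and put $\beta=1/(L+3)$. Iterating from $r=8$ and using monotonicity gives

$$\Phi(8H)\le2H^\beta\,\Phi(8)\le cH^\beta\sum_j\|f_j\|^2_{L^2}.$$

Finally, $Q(z,5H)\subset Q(x,8H)$ for every $x\in Q(z,H/2)$. The term for $z$ in the statement is therefore at most $\Delta(x,8H)$ for all such $x$. Averaging over $x$ and summing over $z$ bounds the left side by $c\,\Phi(8H)$. ∎

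*Proof of Theorem 1.* By Lemma 7, the Cauchy–Schwarz inequality and Proposition 9,

$$\mathbb E\,\delta(H)^2\le c\,\mathbb E\Big[\Big(\sum_z\lambda_z\Big)^{1/2}\Big(\sum_z\operatorname{tr}G_z\Big)^{1/2}\Big]\le cH^{\beta/2}\,\mathbb E\|f_1\|_{L^2}^2 .$$

This is (2) with $\alpha=\beta/4$. Lemma 5 gives (3). ∎

*Proof of Corollary 4.* The proof of (2) used only that the loads are independent copies of a linear image of standard Gaussians, with $\mathbb E\|f_1\|^2_{L^2}\le c$.

By (F1), $\mathbf A^{-m}\boldsymbol\xi=Sf$ for some $f\in V_h$ with $\|f\|_{L^2}\le c|\mathbf A^{1-m}\boldsymbol\xi|$. Poincaré's inequality on a grid of cubes and the min-max principle show that the $i$-th smallest eigenvalue of $\mathbf A$ is at least $i^{2q/d}/c$. Hence $\mathbb E\|f\|^2_{L^2}\le c\operatorname{tr}\mathbf A^{2-2m}\le c$.

The first bound in (3) is proved as before. For the second, split $u$ at a level $R$ in the spectrum of $\mathbf A$. The error is at most $c\big(\Theta\delta(H)R^{m-1}+R^{-1/2}\big)|\mathbf Au|$, and $|\mathbf Au|\le c\|f\|_{L^2}$. Now optimize $R$. ∎

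### 5.3 Error Bound Using Quiet Scales

We now show that, around most points, any medium behaves like a homogeneous one at most scales. At those scales the Gram determinant decays as it does for polynomials.

Extend $\mathsf a$ by $I$ outside $\Omega$. For a cube $R$, define a symmetric matrix $\bar{\mathsf a}(R)$ by

$$\bar{\mathsf a}(R)\zeta\cdot\zeta=\min_w\frac1{|R|}\int_R\mathsf a(\zeta+\mathcal Ew)\cdot(\zeta+\mathcal Ew),\qquad\zeta\in\mathbb R^D,$$

where $w\in V_h$ vanishes outside $R$. Call the minimizer $w_R$. Since $\mathcal Ew$ has mean zero, $I\preceq\bar{\mathsf a}(R)\preceq\Lambda I$. By the Euler–Lagrange equation, the flux $\mathsf a(\zeta+\mathcal Ew_R)$ has mean $\bar{\mathsf a}(R)\zeta$ on $R$.

Divide $R$ into equal subcubes $R'$, and put $w'=\sum w_{R'}$. This function is admissible for $R$, so

$$\big(\operatorname{avg}\bar{\mathsf a}(R')-\bar{\mathsf a}(R)\big)\zeta\cdot\zeta=|R|^{-1}\|w'-w_R\|^2_{\mathbf A}\ge0. \tag{7}$$

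Let $\phi(R)=\operatorname{tr}\bar{\mathsf a}(R)+|\bar{\mathsf a}(R)|^2$, with the Frobenius norm. The product of two positive semidefinite matrices has nonnegative trace. Expanding the square therefore gives

$$\operatorname{avg}\phi(R')-\phi(R)\ \ge\ \operatorname{tr}\big(\operatorname{avg}\bar{\mathsf a}(R')-\bar{\mathsf a}(R)\big)+\operatorname{avg}|\bar{\mathsf a}(R')-\bar{\mathsf a}(R)|^2\ \ge\ 0. \tag{8}$$

For $\eta=2^{-\ell}$, call $R$ *$\eta$-quiet* if the left side of (8) is at most $\eta$ when the subcubes have relative side $\eta$.

We use the $2^d$ dyadic grids obtained by translating the standard one by vectors in $\{0,\frac13\}^d$. Cubes of level $j\ge0$ have side $2^{-j}$. Any cube of side $2^{-j}/4$ lies in a level-$j$ cube of one of these grids.

**Lemma 10.** *For each $\eta$ there is $\kappa>0$ such that, for every $M$, the points of $\Omega$ that lie in more than $M$ non-quiet grid cubes have measure at most $ce^{-\kappa M}$.*

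*Proof.* It suffices to treat one level-0 cube of one grid. View it as a probability space, with the dyadic filtration $\mathcal F_j$. Let $\phi_j(x)$ be the value of $\phi$ on the level-$j$ cube containing $x$, and let $\iota_j(x)$ indicate that this cube is not quiet.

By (8), $\eta\,\iota_j\le\mathbb E[\phi_{j+\ell}-\phi_j\mid\mathcal F_j]$. The sum over $j$ telescopes, so for every $i$,

$$\mathbb E\Big[\sum_{j\ge i}\iota_j\ \Big|\ \mathcal F_i\Big]\le B:=\ell\,D(\Lambda+\Lambda^2)/\eta .$$

Repeated conditioning gives $\mathbb E\sum_{j_1<\dots<j_n}\iota_{j_1}\cdots\iota_{j_n}\le B^n$, as in Khasminskii's lemma. Expanding the product, we obtain $\mathbb E\prod_j\big(1+\iota_j/(2B)\big)\le2$. Markov's inequality finishes the proof. ∎

Put $s=p_{k+1}-q\ge1$. At a point $x$, define a positive definite quadratic form on loads by

$$N_r(f)=r^{-d}e_{Q(x,r)}(Sf)+\sum_{j<s}r^{2q+2j}|\nabla^jf(x)|^2+r^{2q+2s}\|f\|^2_{s+d}.$$

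The last norm controls the $C^s$ norm. For given loads $f_1,\dots,f_{k+1}$, let $\Psi_r$ be the $(k+1)$-th root of the determinant of their Gram matrix for $N_r$. For any $\rho<1$ we have $N_{\rho r}\le\rho^{-d}N_r$, and so

$$\Psi_{\rho r}\le\rho^{-d}\,\Psi_r. \tag{9}$$

**Lemma 11.** *There is $c_1\ge1$ such that for every $\rho\le1/16$ some $\eta>0$ has the following property. Suppose $r=2^{-j}/8$, $h\le\eta r$ and $Q(x,r)\subset\Omega$. Suppose also that the level-$j$ grid cubes containing $x$ are all $\eta$-quiet. Then, for any $k+1$ loads,*

$$\Psi_{\rho r}\le c_1\,\rho^{2\mu_k}\,\Psi_r .$$

*Proof.* Fix $\rho$. Take any sequence of coefficients, meshes, cubes and linearly independent loads that satisfy the hypotheses with $\eta\to0$. We show that along a subsequence $\limsup\Psi_{\rho r}/\Psi_r\le c\rho^{2\mu_k}$, with $c$ independent of $\rho$. The lemma then follows by contradiction. We omit the index of the sequence.

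*Normalization.* Recombine the loads to make them $N_r$-orthonormal. Rescale $Q(x,r)$ to $Q=Q(0,1)$, multiplying solutions by $r^{-q}$ and loads by $r^q$. The rescaled mesh size tends to zero. Subtract from each solution an element of $K$, so that the resulting functions $u_i$ are bounded in $H^q(Q)$. The loads $f_i$ are bounded in $C^s(Q)$. Let $R\supset Q$ be a quiet grid cube, which now has side $8$.

Along a subsequence,

$$u_i\rightharpoonup\bar u_i\ \text{ in }H^q(Q),\qquad \mathsf a\mathcal Eu_i\rightharpoonup\tau_i\ \text{ in }L^2(Q),\qquad f_i\to\bar f_i\ \text{ in }C^{s-1}(Q),\qquad\bar{\mathsf a}(R)\to\mathsf a_0 .$$

Here $I\preceq\mathsf a_0\preceq\Lambda I$, and the $\bar f_i$ are bounded in $W^{s,\infty}(Q)$.

*A discrete div-curl argument.* Suppose $\tau\rightharpoonup\bar\tau$ and $f\to\bar f$ in $L^2(Q)$, and that $\int\tau\cdot\mathcal Ew=\int f\cdot w$ for all $w\in V_h$ supported in $Q$. By (F2) and (F3), every test function in $Q$ is an $H^q$ limit of such $w$. Hence $\mathcal E^*\bar\tau=\bar f$ in the interior of $Q$.

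Suppose also that $v\in V_h+P_q$ and $v\rightharpoonup\bar v$ in $H^q(Q)$. Let $\chi$ be a scalar test function in $Q$. By (F2) and (F3), $\chi v$ is within $o(1)$ in $H^q$ of an admissible $w$. Therefore

$$\int\tau\cdot\mathcal E(\chi v)\to\int\bar f\cdot\chi\bar v=\int\bar\tau\cdot\mathcal E(\chi\bar v).$$

The commutator $\mathcal E(\chi v)-\chi\mathcal Ev$ converges strongly, by Rellich's theorem. We conclude that

$$\int\chi\,\tau\cdot\mathcal Ev\to\int\chi\,\bar\tau\cdot\mathcal E\bar v. \tag{10}$$

*The limit equation.* Fix $\zeta$, choose $\pi\in P_q$ with $\mathcal E\pi=\zeta$, and let $v=\pi+w_R$. By (7), (8) and quietness, $w_R-w'\to0$ in $H^q$.

The function $w'$ is bounded in $H^q$, and Friedrichs' inequality on the subcubes gives $\|w'\|_{L^2}=O(\eta^q)$. So $v\rightharpoonup\pi$. The flux $\mathsf a(\zeta+\mathcal Ew')$ is bounded in $L^2$, and has mean $\bar{\mathsf a}(R')\zeta$ on each subcube. By (8) these means tend to $\mathsf a_0\zeta$ in mean square. So $\mathsf a\mathcal Ev\rightharpoonup\mathsf a_0\zeta$.

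Apply (10) to the flux $\mathsf a\mathcal Eu_i$ and the function $v$. Apply it again to the flux $\mathsf a\mathcal Ev$, which has zero load, and the function $u_i$. The left sides agree, because $\mathsf a$ is symmetric. Hence $\tau_i\cdot\zeta=\mathsf a_0\zeta\cdot\mathcal E\bar u_i$ for every $\zeta$, and

$$\mathcal E^*\mathsf a_0\,\mathcal E\bar u_i=\bar f_i .$$

This system has constant coefficients, and it is uniformly elliptic by Korn's inequality. Interior regularity bounds $\bar u_i$ in $C^{s+2q-1}(\frac12Q)$, and hence in $C^{p_{k+1}}(\frac12Q)$, independently of $\rho$.

*Counting.* For a unit vector $\mathbf b\in\mathbb R^{k+1}$, write $u_{\mathbf b}=\sum b_iu_i$, and likewise for the other functions. Lemma 6 and Taylor's theorem for $f_{\mathbf b}$ bound the rescaled value of $N_{\rho r}$ at $\mathbf b$ by

$$c\rho^{-d-2q}\min_{\pi\in K}\|u_{\mathbf b}-\pi\|^2_{L^2(Q(0,8\rho))}+c\sum_{j<s}\rho^{2q+2j}|\nabla^jf_{\mathbf b}(0)|^2+c\rho^{2q+2s}. \tag{11}$$

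Uniformly in $\mathbf b$, this converges to the same expression in $\bar u_{\mathbf b}$ and $\bar f_{\mathbf b}$.

For $1\le i\le k+1$, let $Y_i$ be the space of those $\mathbf b$ for which the Taylor polynomial of $\bar u_{\mathbf b}$ at $0$, of degree $p_i-1$, lies in $K$. Its codimension is at most $i-1$. For unit $\mathbf b\in Y_i$, the function $\bar u_{\mathbf b}$ is within $c\rho^{p_i}$ of an element of $K$ on $Q(0,8\rho)$. The limit equation also gives $\nabla^j\bar f_{\mathbf b}(0)=0$ for $j<p_i-2q$. Thus the limit of (11) is at most $c\rho^{2(p_i-q)}$ on $Y_i$.

By the min-max principle, the $i$-th largest eigenvalue of the Gram matrix for $N_{\rho r}$ has upper limit at most $c\rho^{2(p_i-q)}$. The geometric mean of these bounds is $c\rho^{2\mu_k}$. ∎

*Proof of Theorem 2.* Fix $\gamma<\gamma'<\gamma''<\mu_k$. Choose $\varepsilon>0$ with

$$2\mu_k(1-2\varepsilon)-(2d+1)\varepsilon\ge2\gamma''.$$

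Next choose a power of two $\rho\le1/16$ with $c_1\le\rho^{-\varepsilon}$, and take $\eta$ from Lemma 11. We may assume $H$ is small. Put $r_i=\rho^i/8$, and let $J$ be the largest index with $r_J\ge8H$. Then $\rho^J$ is comparable to $H$.

Let $U\subset\Omega$ consist of the points that are within $\rho^{\varepsilon J}$ of $\partial\Omega$ in the maximum norm, or lie in more than $\varepsilon J$ non-quiet grid cubes. By Lemma 10, $|U|\le cH^\alpha$ for some $\alpha\in(0,1]$.

Let $x\in\Omega\setminus U$. The condition $h\le\eta r_i$ fails for only a bounded number of $i<J$. So Lemma 11 applies to all but $2\varepsilon J+c$ of the steps from $r_i$ to $r_{i+1}$. Using (9) for the remaining steps,

$$\Psi_{r_J}\le c\,\rho^{-\varepsilon J}\rho^{2\mu_k(1-2\varepsilon)J}\rho^{-2d\varepsilon J}\,\Psi_{r_0}\le cH^{2\gamma''}\sum_{j\le k+1}\|f_j\|^2_{s+d}.$$

For all but a fraction $cH^\alpha$ of the cells $z$, the cube $Q(z,H/2)$ contains such a point $x$. This set of cells does not depend on the loads. For these cells $Q(z,5H)\subset Q(x,r_J)$, so

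$$\lambda_z\le r_J^d\,\Psi_{r_J}\le cH^{d+2\gamma''}\sum_j\|f_j\|_{s+d}^2 .$$

The sum has bounded expectation, because $t\ge s+2d$. Apply Markov's inequality, and then Lemma 7 with $cT=H^{d+2\gamma'}$ and $\theta=H^{\gamma'-\gamma}$. This gives

$$\mathbb P\big(\delta_z>H^{\gamma+d/2}\big)\le cH^{2(\gamma''-\gamma')}+cH^{\gamma'-\gamma}.$$

After decreasing $\alpha$, the first claim follows.

Each $Q_z$ contains at most $c(H/h)^d$ unknowns, which gives the bound on the number retained. The cells that are not exceptional contribute at most $cH^{2\gamma}$ to $\delta(H)^2$. Lemma 5 now gives the error bound. ∎

### 5.4 Lower Bounds

*Proof of Theorem 3.* Let $M=\dim P_q$. Choose a compact set $\Omega'\subset\Omega$ with $|\Omega\setminus\Omega'|\le\sigma|\Omega|/2$. Choose $g_1,\dots,g_M\in C_c^\infty(\Omega)$ that agree near $\Omega'$ with a basis of $P_q$.

The derivatives of a function up to order $q$ at a point form a vector in $\mathbb R^M$, its jet. On $\Omega'$, the jets of the $g_j$ form an invertible matrix, with least singular value at least some $s_0>0$.

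On an element of $\Omega_{sub}$, every DDG function is a combination of the columns of $\mathbf F$, and there are fewer than $M$ of them. The jets of any $M$ DDG functions $v_j$ therefore form a singular matrix there. Hence

$$\sum_j\|g_j-v_j\|^2_{H^q}\ge s_0^2\,|\Omega'\cap\Omega_{sub}|\ge s_0^2\,\sigma|\Omega|/2=:4c_2^2 .$$

Smooth loads are dense in $H^{-q}(\Omega)$, so their exact solutions are dense in $H^q_0(\Omega)$. Finite element solutions converge to exact ones as $h\to0$. We can thus fix smooth $f_j$ and $h_0$ such that $\sum_j\|Sf_j-g_j\|^2_{H^q}\le c_2^2$ for $h\le h_0$. Then $\sum_j\|Sf_j-v_j\|^2_{H^q}\ge c_2^2$. The energy norm is equivalent to the $H^q$ norm, which finishes the proof. ∎

The classical radially anisotropic medium shows why Theorems 1 and 2 take the form they do.

**Proposition 12.** *For diffusion in two dimensions and each $\Lambda$, there is a coefficient with the following property. Given $M$, if $H$ is small and $h$ is small enough in terms of $H$, then every $\mathbf F$ with $M$ columns has a cell with $\delta_z\ge c'H^{(M+1)/\sqrt\Lambda}$. Here $c'>0$ does not depend on $H$, $h$ or $\mathbf F$.*

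*Proof.* Use polar coordinates $(r,\vartheta)$ about an interior point. Let $\mathsf a$ have radial eigenvalue $\Lambda$ and tangential eigenvalue $1$. The functions $r^{l/\sqrt\Lambda}\cos l\vartheta$, for $1\le l\le M+1$, solve the homogeneous equation. After a fixed cutoff, they solve the Dirichlet problem with smooth loads.

On the disc $r<H$ their gradients are orthogonal, with norms comparable to $H^{l/\sqrt\Lambda}$. For small $h$, every unit combination of the corresponding finite element solutions therefore has gradient norm at least a fixed multiple of $H^{(M+1)/\sqrt\Lambda}$ there. One such combination has a gradient that is orthogonal, on the disc, to those of all $M$ columns. The disc lies in some $Q_z$. ∎

In this case the exponent in (2) cannot exceed $4/\sqrt\Lambda$. For fixed $k$ and large $\Lambda$, the exceptional cells of Theorem 2 do occur. In the other direction, the constant in Lemma 6 is polynomial in $\Lambda$. So are $L$ in Proposition 9 and $1/\alpha$ in Theorem 1.

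### 5.5 Proof vs. Practice

The setup requires $k$ fine solves, or $mD$ in Corollary 4, and the proofs assume that they are exact. The construction is therefore useful when the same matrix is used many times. After the setup, a coarse grid for any partition and any scale needs no local problems.

The coarse space contains the usual aggregation space of zero-energy modes, so upper bounds based on a stable decomposition with that space still apply. We do not prove a smaller iteration count for domain decomposition, and we report no numerical experiments.

The constants in Theorem 2 come from compactness and are not explicit. Only the order $\gamma$ is independent of the contrast. The size of the exceptional set is not.

## 6 Discussion

The number of vectors is settled, but the best exponents are not. For smooth coefficients, polynomials give order $p_{k+1}-q$. Our $\mu_k$ has the mean degree in place of the largest. The loss arises because a determinant controls only a product of eigenvalues, and a few non-quiet scales might exchange slowly and rapidly decaying modes. We do not know whether this can happen on a set of substantial measure. The exact dependence of $\alpha$ on $\Lambda$ is also open.

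Proposition 9 holds for any $D+1$ solutions. Randomness only ensures that the dependence it finds involves the solution being approximated. It would be useful to have a deterministic rule with the same guarantee, and to know how accurately the generating vectors must be computed.

## 7 Conclusion

For the uniformly elliptic problems and conforming discretizations considered here, roughness of the coefficient does not change the number of generating vectors that a convergent DDG coarse grid needs. At a bounded coarsening factor, with subdomain interiors filling a fixed fraction of the domain, that number is $\dim P_q$. It is attained by the zero-energy polynomials and one random solution for each strain component, in every dimension and without a Cordes condition. For smooth loads, further random solutions give higher orders that do not depend on the contrast, outside an algebraically small expected fraction of the cells.
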